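# No Free Hedge Theorems for Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The no free lunch (NFL) theorems fix how often a search algorithm fails, but not where. We ask whether one algorithm can insure another, by tending to succeed on the problems where the other fails. For the mean cost, and for every discounted total of a fixed score, we show that it cannot. If two algorithms miss their targets on fractions $p_1$ and $p_2$ of all cost functions, then both miss on a fraction at least $p_1p_2$. Similarly, no pooled portfolio of any size is less risky than blind searches of disjoint regions. Unlike NFL, these results depend on the performance measure, and we prove two converses. Among continuous functions of the cost histogram, those that cannot be hedged are exactly the monotone functions of an average score. Among additive measures varying continuously in time, they are exactly the discounted totals. In particular the median cost can be hedged, although the mean and the minimum cannot.

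## 1 Introduction

Wolpert and Macready [WM97] proved that, taken over all cost functions, every non-revisiting search algorithm has the same distribution of performance. A common response is to run a portfolio of algorithms [HLH97, DVD26], in the hope that the members will cover each other's weaknesses. This hope raises questions that NFL does not answer. Given an algorithm, can we design a partner that does well where it does badly? Can adaptive choices of where to look make a portfolio safer than one whose members simply keep out of each other's way? Does the answer depend on how performance is measured?

A small example suggests that such insurance should be easy to obtain. Take four points, with costs in $\{0,1\}$, and give each algorithm two evaluations.

- Algorithm $a_1$ evaluates $x_1$. It then evaluates $x_2$ if it saw a 1, and $x_3$ otherwise.
- Algorithm $a_2$ evaluates $x_2$. It then evaluates $x_1$ if it saw a 0, and $x_4$ otherwise.

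Say that a run fails if its last cost is 1. Each algorithm fails on 8 of the 16 cost functions, as NFL requires. Yet both fail on only 3, where independence would give 4. Without any knowledge of the problem, the algorithms have become negatively correlated. We call this a *hedge*.

Our main result is that for a large family of performance measures there are no hedges, however the algorithms are designed. Section 2 fixes notation and describes related work. Section 3 states the "no free hedge" theorems. Section 4 interprets them geometrically, and shows that any overlap between two searches forces a definite amount of positive correlation. Section 5 determines exactly which measures can be hedged within two broad classes. Section 6 lists what remains open. Proofs are in the appendices.

The results concern the priors under which NFL holds. They leave open the possibility of complementary algorithms on a structured class of problems.

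## 2 Preliminaries

We use the model of [WM97]. The search space $\mathcal X$ and the set of costs $\mathcal Y$ are finite, and $\mathcal F=\mathcal Y^{\mathcal X}$. An algorithm maps its sample so far to a point that it has not yet evaluated. Algorithms are deterministic unless we say otherwise.

We run $k$ algorithms on the same $f\in\mathcal F$. Algorithm $a_j$ makes $m_j$ evaluations and sees the costs $y_{j,1},\dots,y_{j,m_j}$. The algorithms may have been designed together, but each sees only its own sample. Different algorithms may therefore evaluate the same point.

A prior $P(f)$ is *symmetric* if it is invariant under permutations of $\mathcal X$. These are the priors for which NFL holds [SVW01, IT04]. A *product prior* has the form $P(f)=\prod_x p(f(x))$, with every $p(y)>0$. The uniform prior is an example. We assume that $N=\sum_jm_j$ is at most $|\mathcal X|$. For product priors this is no restriction, since we may add points that the algorithms ignore.

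Fix a *score* $w:\mathcal Y\to\mathbb R$, common to all the algorithms. The *discounted total* of $a_j$ is

$$L_j=\sum_{t=1}^{m_j}\lambda_{j,t}\,w(y_{j,t}),\qquad \lambda_{j,1}\ge\cdots\ge\lambda_{j,m_j}\ge0 .$$

The weights may differ between algorithms, and low totals are good. Many familiar measures are nondecreasing functions of a discounted total:

i) For the mean cost, take $w(y)=y$ and constant weights.

ii) For the best cost found, number the costs $1,\dots,|\mathcal Y|$, and take constant weights and $w(y)=-K^{-y}$ with $K>N$.

iii) For the time to reach a target set of costs, take $\lambda_{j,t}=2^{-t}$, with $w=-1$ on the target and $w=0$ elsewhere.

Our benchmark consists of $k$ *blind searches*, which evaluate fixed, disjoint lists of $m_1,\dots,m_k$ points. Their totals, with the same score and weights, are $L_1^\circ,\dots,L_k^\circ$. NFL says that $L_j$ and $L_j^\circ$ have the same distribution for each $j$. We compare the joint distributions.

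The closest earlier work is Section 6 of [WM97]. It shows that the joint distribution of two algorithms' samples can be asymmetric, and that it is symmetric if the samples never overlap. It does not consider the sign of the dependence. Sroka [Sro26] computes correlations between fixed search orders on a four-point space. Meng, Chen and Gao [MCG26] study the asymptotic correlation of bandit algorithms that share their rewards.

For nonadaptive algorithms and product priors, the absence of hedges follows from the Harris–Kleitman inequality [Har60, Kle66]. Gladkov [Gla24] extends that inequality to resampling controlled by a decision tree. These results require monotonicity in the underlying variables, as do the classical guarantees for common random numbers [GY92]. The total of an adaptive algorithm is not monotone in $f$, because raising one cost may divert the search to much better points. Section 5 shows that monotonicity in the observed costs is no substitute.

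## 3 The no free hedge theorems

Say that $a_j$ fails if $L_j$ exceeds a target $s_j$. Our first result is that no pair of algorithms fails together less often than the blind searches do.

**Theorem 1** *For any symmetric prior, any two algorithms, and any $s_1,s_2$,*

$$P(L_1>s_1,\ L_2>s_2)\ \ge\ P(L_1^\circ>s_1,\ L_2^\circ>s_2).$$

*For a product prior the right side equals $P(L_1>s_1)\,P(L_2>s_2)$, and*

$$\operatorname{Cov}\big(g(L_1),h(L_2)\big)\ge0$$

*for all nondecreasing $g$ and $h$.*

In the terminology of [Leh66], the totals are positively quadrant dependent under product priors. The proof is in Appendix B. The two runs can be interleaved in many ways, and an NFL result holds for each interleaving. We pass gradually from "$a_1$ goes first" to "$a_2$ goes first", and count how often a combined total crosses its target on the way.

The second result covers any number of algorithms whose totals are pooled. The size of the stake in each algorithm can be absorbed into its weights.

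**Theorem 2** *For any symmetric prior, any $k$ algorithms, and any convex $\varphi:\mathbb R\to\mathbb R$,*

$$E\,\varphi(L_1+\cdots+L_k)\ \ge\ E\,\varphi(L_1^\circ+\cdots+L_k^\circ).$$

This is proven in Appendix C. By NFL all these portfolios have the same mean. The blind one also has the least variance, the least expected excess over every budget, and the least expected loss for every risk-averse user.

### 3.1 Implications of the theorems

Under the uniform prior, let $F_1$ and $F_2$ be the sets of problems on which $a_1$ and $a_2$ fail. NFL determines their sizes. If each is half of $\mathcal F$, those sizes would allow the sets to be disjoint. Theorem 1 says that they share at least a quarter of $\mathcal F$.

Equivalently, a benchmark consisting of all the problems on which one algorithm fails is hard for every algorithm. On that benchmark, any other algorithm's total is stochastically at least as large as it is on $\mathcal F$.

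For the best cost found, one can reach such a conclusion directly, by treating the two runs as one longer run and applying NFL. That argument does not work for the mean cost. A shared evaluation enters both means, and which evaluations are shared depends on the costs seen. The same feature makes the hedge of Section 1 possible.

We do not know whether Theorem 1 extends exactly to the simultaneous failure of three or more algorithms. For undiscounted totals it does so to leading exponential order, as is also shown in Appendix C.

**Theorem 3** *Fix a product prior, a number $k$, and a level $\gamma$ with $E_p w<\gamma<\max w$. Let all runs have length $m$ and all weights equal 1. Then, uniformly over the algorithms,*

$$P(L_j>m\gamma\ \text{ for all } j)\ \ge\ e^{-o(m)}\prod_{j=1}^k P(L_j>m\gamma).$$

### 3.2 Stochastic algorithms

The right sides in Theorems 1–3 do not depend on the algorithms. We can therefore condition on the random seeds of stochastic algorithms, apply the theorems, and average. The seeds must be independent of $f$, but they need not be independent of each other. So correlating the seeds does not produce a hedge either.

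## 4 A geometric view of hedging

Following Section 4 of [WM97], represent an algorithm by a vector indexed by $\mathcal F$. Here its $f$ component is the algorithm's performance on $f$. NFL places all these vectors on a cone about the diagonal. Under the uniform prior, the correlation of two algorithms is the cosine of the angle between the components of their vectors orthogonal to the diagonal.

A perfect hedge would consist of two vectors on opposite sides of the cone. Theorem 1 says that the angle is never even obtuse. For undiscounted totals we can say more.

**Theorem 4** *Take a product prior, a nonconstant score, two runs of equal length, and all weights equal to 1. If $A$ and $B$ are the sets of points evaluated by the two algorithms, then*

$$\operatorname{Corr}(L_1,L_2)\ \ge\ \frac{E|A\cap B|}{E|A\cup B|}.$$

*The totals are uncorrelated if and only if $A$ and $B$ are disjoint for every $f$. In that case the two sequences of costs are independent.*

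The proof is in Appendix D. Thus adaptivity can never cancel the correlation caused by overlap. The no-overlap condition of [WM97, Section 6] is equivalent to the vanishing of a single covariance.

## 5 Measures of performance that can be hedged

NFL holds for every performance measure, whereas the example in Section 1 shows that Theorem 1 does not. We now locate the boundary.

Fix any product prior, such as the uniform one, with $|\mathcal Y|\ge2$. A measure $\Phi$ *can be hedged at length $m$* if, on some finite search space, two deterministic algorithms satisfy

$$\operatorname{Cov}\big(\Phi(y_{1,1},\dots,y_{1,m}),\ \Phi(y_{2,1},\dots,y_{2,m})\big)<0 .$$

Our constructions need at most $3m$ points.

### 5.1 Measures that depend on the histogram

Suppose that performance depends only on the normalized histogram $\vec\alpha$ of the observed costs, which is a point of the probability simplex on $\mathcal Y$.

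**Theorem 5** *Let $\Phi$ be continuous on the simplex. Exactly one of the following holds.*

*i) There are a score $w$ and a nondecreasing $g$ with $\Phi(\vec\alpha)=g\big(\sum_y w(y)\alpha_y\big)$. In this case $\Phi$ cannot be hedged at any length.*

*ii) $\Phi$ can be hedged at every sufficiently large length.*

So the impossibility of hedging singles out the measures that rank runs by expected utility. The proof, in Appendix F, also applies to the median cost, although the median is discontinuous. It shows that the median can be hedged at every large length whenever $|\mathcal Y|\ge3$.

The underlying fact is that Theorem 1 needs the *same* score for both algorithms, up to a positive affine change. Any other disagreement between nonconstant scores can be exploited, however slight it is. For example, take $\mathcal Y=\{1,\dots,8\}$ with the uniform prior. Appendix E gives two algorithms for which the mean cost of the first is negatively correlated with the mean *squared* cost of the second. Both measures ignore order and increase with every observed cost.

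### 5.2 Measures that depend on time

Now let the contribution of a cost depend on when it was seen.

**Theorem 6** *Let $\Phi=\sum_{t=1}^m u(t/m,y_t)$, where $u:[0,1]\times\mathcal Y\to\mathbb R$ is continuous in its first argument. Exactly one of the following holds.*

*i) $u(\tau,y)=\lambda(\tau)w(y)+c(\tau)$, with $\lambda$ nonnegative and nonincreasing. In this case $\Phi$ cannot be hedged at any length.*

*ii) $\Phi$ can be hedged at every sufficiently large length.*

This is proven in Appendix G. Both restrictions in the definition of a discounted total are therefore needed. The score cannot change during the run, and a later stage cannot count for more than an earlier one.

## 6 Conclusions

NFL says that adaptivity cannot improve the distribution of one algorithm's performance. We have shown that for discounted totals it cannot make two algorithms complementary, or make a pooled portfolio safer, beyond what disjoint blind searches achieve. Within the two classes of Section 5, we have found all the measures that cannot be hedged.

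Three questions remain. The first is whether Theorem 1 holds exactly for three or more algorithms. The second concerns size: our converses establish the sign of a covariance, which may be extremely small, and we do not know how strong a hedge the median admits. The third is to characterize the measures that cannot be hedged among arbitrary functions of the cost sequence.

## References

[BFG+14] J. Buhler, C. Freiling, R. Graham, J. Kariv, J. R. Roche, M. Tiefenbruck, C. Van Alten, and D. Yeroshkin. On Levine's notorious hat puzzle. arXiv:1407.4711.

[DVD26] C.-V. Dinu, D. Vermetten, and C. Doerr. How sequential algorithm portfolios can benefit black box optimization. arXiv:2601.16896, 2026.

[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[Gla24] N. Gladkov. Percolation inequalities and decision trees. arXiv:2408.08457, 2024.

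[GY92] P. Glasserman and D. D. Yao. Some guidelines and guarantees for common random numbers. *Management Science*, 38:884–908, 1992.

[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[HLH97] B. A. Huberman, R. M. Lukose, and T. Hogg. An economics approach to hard computational problems. *Science*, 275:51–54, 1997.

[IT04] C. Igel and M. Toussaint. A no-free-lunch theorem for non-uniform distributions of target functions. *J. Math. Modelling and Algorithms*, 3:313–322, 2004.

[Kle66] D. J. Kleitman. Families of non-disjoint subsets. *J. Combinatorial Theory*, 1:153–155, 1966.

[Leh66] E. L. Lehmann. Some concepts of dependence. *Ann. Math. Statist.*, 37:1137–1153, 1966.

[Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

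[MCG26] H. Meng, N. Chen, and X. Gao. Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919, 2026.

[Ric45] S. O. Rice. Mathematical analysis of random noise. *Bell System Tech. J.*, 24:46–156, 1945.

[Sro26] G. Sroka. Empirical evaluation of no free lunch violations in permutation-based optimization. arXiv:2603.03613, 2026.

[SVW01] C. Schumacher, M. D. Vose, and L. D. Whitley. The no free lunch and problem description length. In *Proc. GECCO*, pages 565–570, 2001.

[WM97] D. H. Wolpert and W. G. Macready. No free lunch theorems for optimization. *IEEE Trans. Evolutionary Computation*, 1:67–82, 1997.

## A NFL for interleaved runs

The idea is to merge the $k$ runs into one, substituting a spare cost whenever a point is repeated. This combines the argument behind NFL with a device like the reward stacks of bandit theory (see, e.g., [MCG26]).

Call a pair $e=(j,t)$ a *slot*, and let $x_e$ be the point that $a_j$ evaluates at step $t$. Let $\nu(x)$ be the number of slots that visit $x$, and let $V=\{x:\nu(x)>0\}$.

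Since $\sum_{x\in V}(\nu(x)-1)=N-|V|\le|\mathcal X\setminus V|$, we can allot $\nu(x)-1$ points outside $V$ to each $x\in V$, using no point twice. Do this by a fixed rule that depends only on the $k$ samples. Put $z(x,1)=f(x)$, and let $z(x,2),\dots,z(x,\nu(x))$ be the costs at the points allotted to $x$. The *record* of $f$ consists of the $k$ samples and these lists.

A *schedule* $\pi$ is an ordering of all the slots in which $(j,t)$ precedes $(j,t+1)$. If $e$ is the $n$th slot in $\pi$ to visit $x_e$, put

$$Y^\pi_e=z(x_e,n),\qquad W^\pi_e=w(Y^\pi_e).$$

The algorithms still react to the true costs. The spares are used only for accounting. Let $Y^\circ$ and $W^\circ$ be the vectors of costs and scores of the blind searches.

**Lemma 1** *For a symmetric prior and every fixed schedule $\pi$, the vector $Y^\pi$ has the same distribution as $Y^\circ$.*

*Proof.* We first show that the map from records to vectors $Y^\pi\in\mathcal Y^N$ is a bijection. Given any vector, go through the slots in the order $\pi$. On reaching $e=(j,t)$, we know the earlier points of $a_j$ and their true costs $z(x,1)$. These determine $x_e$. The earlier slots determine the visit number $n$, and we must set $z(x_e,n)$ equal to the $e$ component of the vector. So at most one record gives this vector. The procedure prescribes costs at $N$ distinct points, namely those of $V$ and the allotted ones. Any $f$ with those costs has a record giving the vector.

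The functions with this record are exactly those taking the prescribed costs at those $N$ points. By symmetry, their total probability equals the probability of the same costs at the $N$ points of the blind searches. ∎

Call a vector $\mu$ of weights on the slots *admissible* if it is nonnegative and, for each $j$, nonincreasing in $t$. A schedule *sorts* $\mu$ if the weights are nonincreasing along it. Every admissible vector is sorted by some schedule: order the slots by decreasing weight, and break ties by $j$ and then by $t$.

Let $\mu^{(1)}(x)\ge\mu^{(2)}(x)\ge\cdots$ be the weights of the slots that visit $x$. In the manner of the Lovász extension [Lov83], define

$$\ell(\mu)=\sum_{x\in V}\ \sum_{n=1}^{\nu(x)}\mu^{(n)}(x)\,w(z(x,n)).$$

This definition involves no schedule, but

$$\ell(\mu)=\mu\cdot W^\pi\qquad\text{for every $\pi$ that sorts }\mu. \tag{1}$$

We will move $\mu$ along a segment or ray of admissible vectors. Each difference $\mu_e-\mu_{e'}$ is then affine in the parameter. The parameter range can therefore be cut into finitely many closed intervals, on each of which a single schedule sorts $\mu$. *These intervals and schedules depend only on the weights, and not on $f$.*

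## B Proof of Theorem 1

We bound a probability by an expected number of level crossings, as in Rice's method [Ric45].

For $\theta\in[0,1]$, let $\mu(\theta)$ give weight $(1-\theta)\lambda_{1,t}$ to slot $(1,t)$ and weight $\theta\lambda_{2,t}$ to slot $(2,t)$. Define

$$Z(\theta)=\ell(\mu(\theta))-(1-\theta)s_1-\theta s_2,$$

$$Z^\circ(\theta)=\mu(\theta)\cdot W^\circ-(1-\theta)s_1-\theta s_2 .$$

The schedule that puts all of $a_1$ first sorts $\mu(0)$, and it assigns $a_1$ its true costs. So $Z(0)=L_1-s_1$. Likewise $Z(1)=L_2-s_2$. The function $Z^\circ$ is affine, with endpoint values $L_1^\circ-s_1$ and $L_2^\circ-s_2$.

Choose $0=\theta_0<\dots<\theta_R=1$ so that one schedule $\pi_i$ sorts $\mu(\theta)$ throughout $[\theta_{i-1},\theta_i]$. By (1), the pair $(Z(\theta_{i-1}),Z(\theta_i))$ is the same function of $W^{\pi_i}$ as the pair $(Z^\circ(\theta_{i-1}),Z^\circ(\theta_i))$ is of $W^\circ$. By Lemma 1 the two pairs have the same distribution.

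If $Z(0)>0\ge Z(1)$, then $Z(\theta_{i-1})>0\ge Z(\theta_i)$ for at least one $i$. For the affine function $Z^\circ$, there is exactly one such $i$ if $Z^\circ(0)>0\ge Z^\circ(1)$, and none otherwise. Therefore

$$\begin{aligned}
P(L_1>s_1,\ L_2\le s_2)&\le\sum_{i=1}^R P\big(Z(\theta_{i-1})>0\ge Z(\theta_i)\big)\\
&=\sum_{i=1}^R P\big(Z^\circ(\theta_{i-1})>0\ge Z^\circ(\theta_i)\big)\\
&=P(L_1^\circ>s_1,\ L_2^\circ\le s_2).
\end{aligned}$$

Subtracting from $P(L_1>s_1)=P(L_1^\circ>s_1)$ gives the first claim.

Under a product prior the blind totals are independent, which gives the product formula. On the finite range of $L_j$, a nondecreasing function is a constant plus a nonnegative combination of indicators $\mathbf 1\{L_j>s\}$. The covariance claim follows by bilinearity. ∎

## C Proofs for portfolios of any size

*Proof of Theorem 2.* Both sides are continuous in the weights, so we may assume that all the $\lambda_{j,t}$ are positive and distinct. Then exactly one schedule $\pi_0$ sorts the vector $\lambda$. Write $L=\sum_jL_j$, $L^\circ=\sum_jL_j^\circ$ and $M^\pi=\lambda\cdot W^\pi$. By Lemma 1, every $M^\pi$ is distributed as $L^\circ$. We will write $M^{\pi_0}$ as a convex combination of $L$ and the variables $M^\pi$.

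Fix $j$. Let $\lambda^j$ agree with $\lambda$ on the slots of $a_j$ and vanish elsewhere, and consider the ray $\lambda+\tau\lambda^j$, $\tau\ge0$. Cut it at $0<\tau_1<\dots<\tau_R$ into intervals sorted by schedules $\pi_0,\pi_1,\dots,\pi_R$. The first of these is indeed $\pi_0$, because it sorts $\lambda$.

Put $B_i=\lambda^j\cdot W^{\pi_i}$. The schedule $\pi_R$ puts all of $a_j$ first, so $B_R=L_j$. At $\tau_i$ both adjacent schedules sort the weights, so (1) gives

$$M^{\pi_{i-1}}+\tau_iB_{i-1}=M^{\pi_i}+\tau_iB_i .$$

Summing by parts, with the convention $1/\tau_{R+1}=0$,

$$L_j-\lambda^j\cdot W^{\pi_0}=\sum_{i=1}^R\frac{M^{\pi_{i-1}}-M^{\pi_i}}{\tau_i}
=\sum_{i=1}^R\Big(\frac1{\tau_i}-\frac1{\tau_{i+1}}\Big)\big(M^{\pi_0}-M^{\pi_i}\big).$$

Now add these identities over $j$. We obtain constants $c_\pi\ge0$, independent of $f$, such that $L-M^{\pi_0}=\sum_\pi c_\pi(M^{\pi_0}-M^\pi)$. With $C=\sum_\pi c_\pi$, this says that

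$$M^{\pi_0}=\frac{L+\sum_\pi c_\pi M^\pi}{1+C}.$$

By convexity, $(1+C)\,E\varphi(L^\circ)\le E\varphi(L)+C\,E\varphi(L^\circ)$, which is the theorem. ∎

*Proof of Theorem 3.* The sum $T=\sum_eW_e^\pi$ is the same for all schedules. Apply Lemma 1 with $a_j$ first. It shows that $T$ is a sum of $km$ independent, identically distributed scores, of which $L_j$ is the sum of the first $m$.

Given $T$, those scores are exchangeable with a fixed sum, so their pairwise covariances are nonpositive. Hence $E(L_j\mid T)=T/k$ and $\operatorname{Var}(L_j\mid T)\le m\max w^2$. For $\epsilon>0$, Chebyshev's inequality and a union bound give

$$P(L_j>m\gamma\text{ for all }j)\ \ge\ \Big(1-\frac{k\max w^2}{m\epsilon^2}\Big)\,P\big(T>km(\gamma+\epsilon)\big).$$

By Cramér's theorem [DZ98], the mean of $n$ independent scores exceeds $\gamma$ with probability $e^{-nI(\gamma)+o(n)}$, where $I$ is continuous on $(E_pw,\max w)$. Apply this to $T$ and to each $L_j$. Then let $m\to\infty$, followed by $\epsilon\to0$. ∎

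## D Proof of the overlap bound

Shift and scale $w$ to have mean 0 and variance $1/m$, where $m$ is the common length. Then $EL_1^2=EL_2^2=1$. Put $\rho=E(L_1L_2)$ and $\omega=E|A\cap B|/m$. Let $U_1$ be the total score on $A\setminus B$, and $U_2$ the total score on $B\setminus A$.

Given the sample of $a_1$, the costs outside $A$ are independent with law $p$. As $a_2$ runs, $U_2$ therefore accumulates as a martingale, with conditional variance $1/m$ at each step outside $A$. The same holds with the roles exchanged. Thus

$$E(U_2L_1)=E(U_1L_2)=0,\qquad EU_1^2=1-\omega .$$

Since $U_1=L_1-L_2+U_2$, we have $E(U_1L_1)=1-\rho$. By the Cauchy–Schwarz inequality,

$$(1-\rho)^2=\big(E[U_1(L_1-\rho L_2)]\big)^2\le(1-\omega)(1-\rho^2).$$

If $\rho=1$ the bound is immediate. Otherwise, dividing by $1-\rho$ gives

$$\rho\ \ge\ \frac{\omega}{2-\omega}=\frac{E|A\cap B|}{E|A\cup B|}.$$

If $\rho=0$ then $\omega=0$. Every $f$ has positive probability, so the runs never overlap. Conversely, if they never overlap then no spare costs are used, and Lemma 1 shows that the two cost sequences are independent. ∎

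## E A construction of hedges

Call a function on $\mathcal Y$ *centered* if its mean under $p$ is zero. Fix a word $b=(b_1,\dots,b_n)\in\mathcal Y^n$ and a *corridor* of points $x_1,\dots,x_n$. The algorithms enter the corridor from opposite ends, and each continues as long as the costs it sees agree with $b$.

More precisely, $a_1$ has appointed steps $t_1<\dots<t_n$. At step $t_i$ it evaluates $x_i$, provided that $f(x_l)=b_l$ for all $l<i$. Algorithm $a_2$ has appointed steps $t'_1>\dots>t'_n$. At step $t'_i$ it evaluates $x_i$, provided that $f(x_l)=b_l$ for all $l>i$. In every other case an algorithm evaluates a private point, reserved for that algorithm and that step.

The example of Section 1 is the case $b=(1,0)$. The idea of correlating two players by letting each one's choice depend on a value the other may receive is familiar from Levine's hat puzzle [BFG+14]. Here a long corridor lets this effect outweigh the effect of overlap.

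**Lemma 2** *Score each step of each algorithm by a centered function of its cost. Let $u_i$ be the function used by $a_1$ at step $t_i$, and $v_i$ the function used by $a_2$ at step $t'_i$. The covariance of the two total scores is $Q\,\Gamma$, where $Q=\prod_ip(b_i)$ and*

$$\Gamma=\sum_{i=1}^n\frac{E_p(u_iv_i)}{p(b_i)}+\sum_{j<i}u_i(b_i)\,v_j(b_j). \tag{2}$$

*Proof.* Both totals have mean zero. Expand their product. A private cost is independent of all other costs and affects no decision, so the terms involving one have mean zero. The remaining terms are

$$E\Big[u_i(f(x_i))\;v_j(f(x_j))\;\mathbf 1\{f(x_l)=b_l\text{ whenever }l<i\text{ or }l>j\}\Big].$$

If $i<j$, the indicator involves neither $x_i$ nor $x_j$, and the term vanishes. If $i=j$, it fixes every corridor cost except $f(x_i)$, and the term is $Q\,E_p(u_iv_i)/p(b_i)$. If $i>j$, it fixes the whole corridor, and the term is $Q\,u_i(b_i)v_j(b_j)$. ∎

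**Lemma 3** *Let $u$ and $v$ be centered and nonzero, and suppose that $v$ is not a positive multiple of $u$. Then some word gives $\Gamma<0$ when all $u_i=u$ and all $v_i=v$.*

*Proof.* Let $\xi=u/\|u\|-v/\|v\|$, with norms in $L^2(p)$. The correlation of $u$ and $v$ is less than 1, so $E_p(\xi u)>0>E_p(\xi v)$. For small $\epsilon>0$, the function $p(1+\epsilon\xi)$ is a probability distribution under which $u$ has positive mean and $v$ has negative mean.

The same is true of a nearby rational distribution. Hence there is a word over which $u$ sums to some $S_u>0$ and $v$ sums to some $S_v<0$. Let $b$ consist of $r$ copies of this word. In (2), pairs from different copies contribute $\binom r2S_uS_v$, and all other terms contribute $O(r)$. So $\Gamma<0$ for large $r$. ∎

For the example in Section 5.1, take $u(y)=y-9/2$, $v(y)=y^2-51/2$ and $b=(5,\dots,5)$. Then $E_p(uv)=189/4$ and $u(5)v(5)=-1/4$. So $\Gamma=378n-n(n-1)/8$, which is negative for $n\ge3026$.

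## F Proof for histogram measures

If $\Phi$ has the form in (i) of Theorem 5, then Theorem 1 rules out a hedge. For the converse we assume at first only that $\Phi$ is bounded and continuous almost everywhere, so that it is Riemann integrable.

Let $d=|\mathcal Y|-1$, and drop the last coordinate of every histogram. The simplex becomes a convex body $\Delta\subset\mathbb R^d$. Extend $\Phi$ by zero outside it. For each smooth $\eta\ge0$ with compact support in the interior of $\Delta$, define the averaged gradient

$$D(\eta)=-\int\Phi\,\nabla\eta\ \in\ \mathbb R^d .$$

We show that two averaged gradients with different directions yield a hedge, and that otherwise $\Phi$ has the required form.

**Case 1: some $u=D(\eta_1)$ and $v=D(\eta_2)$ are nonzero and are not positive multiples of each other.**

Regard $u$ and $v$ as functions on $\mathcal Y$ that vanish at the dropped cost. Centering is linear and injective on such functions, so Lemma 3 applies to their centered versions. Take the resulting corridor algorithms, with $n$ steps, all of them appointed. Their unnormalized histograms $H_1,H_2\in\mathbb Z^d$ satisfy

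$$\operatorname{Cov}(u\cdot H_1,\ v\cdot H_2)<0. \tag{3}$$

Keep $n$ fixed and take $m$ large. Then every $c\in\mathbb Z^d$ with $\eta_j(c/m)>0$ is a possible histogram of $m-n$ costs. Write $P_m(c)$ for the probability of such a histogram.

Let $a_j$ begin by evaluating $m-n$ private points, obtaining a histogram $C_j$. With probability $\delta\,\eta_j(C_j/m)/P_m(C_j)$ it then runs its corridor algorithm. Otherwise it evaluates $n$ more private points. The two algorithms use independent seeds, and $\delta=\delta(m)>0$ is small enough that these probabilities are at most 1.

Condition on $C_1$, $C_2$ and the two decisions. By NFL, the last $n$ costs of $a_j$ have the same distribution whichever decision it made. So the conditional mean of its performance depends only on $C_j$, and the two conditional means are independent. The conditional covariance vanishes unless both algorithms enter the corridor. The covariance of the two performances is therefore exactly

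$$\delta^2\operatorname{Cov}\big(K_1(H_1),K_2(H_2)\big),\qquad
K_j(h)=\sum_{c\in\mathbb Z^d}\eta_j\Big(\frac cm\Big)\,\Phi\Big(\frac{c+h}m\Big). \tag{4}$$

Shift the summation variable by $h$ and apply Taylor's theorem to $\eta_j$. There are $O(m^d)$ nonzero terms, each with remainder $O(m^{-2})$. So for each of the finitely many possible $h$,

$$m^{1-d}\big(K_j(h)-K_j(0)\big)=-\frac1{m^{d}}\sum_c\Phi\Big(\frac cm\Big)\;h\cdot\nabla\eta_j\Big(\frac cm\Big)+O(1/m)\ \longrightarrow\ h\cdot D(\eta_j).$$

Hence $m^{2-2d}\operatorname{Cov}(K_1(H_1),K_2(H_2))$ tends to the left side of (3), and (4) is negative for all large $m$.

It remains to remove the randomness. By NFL, fixing the seeds does not change either mean performance. The covariance is thus the average of the covariances obtained with fixed seeds, and some deterministic pair has negative covariance.

**Case 2: there is a $w\in\mathbb R^d$, possibly zero, such that every $D(\eta)$ is a nonnegative multiple of $w$.**

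Let $\kappa_\epsilon$ be a smooth probability density supported in the ball of radius $\epsilon$ about the origin. Put $\Phi_\epsilon(\alpha)=\int\Phi(\beta)\,\kappa_\epsilon(\beta-\alpha)\,d\beta$. The points of $\Delta$ at distance more than $\epsilon$ from its boundary form a convex set. On that set,

$$\nabla\Phi_\epsilon(\alpha)=D\big(\kappa_\epsilon(\cdot-\alpha)\big)$$

is a nonnegative multiple of $w$. Integrating along a segment and letting $\epsilon\to0$ gives

$$w\cdot\alpha\le w\cdot\beta\quad\Longrightarrow\quad\Phi(\alpha)\le\Phi(\beta) \tag{5}$$

for all interior continuity points $\alpha,\beta$ of $\Phi$.

If $\Phi$ is continuous, (5) extends to all of $\Delta$. To see this, shrink both points toward the barycenter by the same factor and take a limit. So $\Phi$ is a nondecreasing function of $w\cdot\alpha$. This proves Theorem 5. ∎

**The median.** The median is bounded and is locally constant off finitely many hyperplanes, so the two cases above apply to it. For three costs $1<2<3$, consider the histograms

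$$\alpha=(.6,.1,.3),\quad \beta=(.4,.5,.1),\quad \alpha'=(.1,.5,.4),\quad \beta'=(.3,.1,.6).$$

They are interior continuity points, with medians $1,2,2,3$. In Case 2, (5) would force $w\cdot\alpha<w\cdot\beta$ and $w\cdot\alpha'<w\cdot\beta'$. This is impossible, because $\alpha+\alpha'=\beta+\beta'$. So Case 1 holds. For more than three costs, divide the last coordinate equally among all the costs above the second.

## G Proof for additive measures

If $u$ has the form in (i) of Theorem 6, then $\Phi$ is a discounted total plus a constant, and Theorem 1 applies. Suppose that it does not have this form. Subtracting a function of $\tau$, we may assume that each $u_\tau=u(\tau,\cdot)$ is centered.

First suppose that some $u_\tau$ and $u_{\tau'}$ are nonzero and are not positive multiples of each other. By continuity we may take $\tau,\tau'\in(0,1)$. Use the word that Lemma 3 gives for these two functions. Give $a_1$ consecutive appointed steps near $\tau m$, and give $a_2$ consecutive appointed steps near $\tau'm$. As $m\to\infty$, the quantity $\Gamma$ in (2) tends to the negative value supplied by that lemma. So $\Phi$ can be hedged at every large length.

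Otherwise $u_\tau=\lambda(\tau)w$, with $w$ centered and nonzero and $\lambda\ge0$ continuous. Since (i) fails, there are $0<\tau<\tau'<1$ with $\lambda(\tau)<\lambda(\tau')$. Choose costs with $w(y_+)>0>w(y_-)$. Let $b$ consist of $\lfloor R/w(y_+)\rfloor$ copies of $y_+$, followed by $\lfloor R/|w(y_-)|\rfloor$ copies of $y_-$. The scores of the two parts sum to $R+O(1)$ and $-R+O(1)$.

Let $a_1$ cross the first part in consecutive steps near $\tau m$, and the second in consecutive steps near $\tau'm$. Algorithm $a_2$ comes from the other end. Let it cross the second part near $\tau m$ and the first near $\tau'm$.

Keep $R$ fixed and let $m\to\infty$ in (2). The pairs within each part contribute $\tfrac12\lambda(\tau)\lambda(\tau')R^2+O(R)$. The pairs with $j$ in the first part and $i$ in the second contribute $-\lambda(\tau')^2R^2+O(R)$. The first sum in (2) is $O(R)$. Thus

$$\lim_{m\to\infty}\Gamma=\lambda(\tau')\big(\lambda(\tau)-\lambda(\tau')\big)R^2+O(R).$$

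This is negative for a large enough fixed $R$. By Lemma 2, $\Phi$ can be hedged at every sufficiently large length. ∎
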